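# SHORT PROOFS OF THE RIEMANNIAN SPIKE AND GEODESIC SMOOTHNESS FOR VARIATIONAL QUANTUM ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *Riemannian Optimization of Variational Quantum Algorithms* has as its main result the noise-induced Riemannian spike: under local noise, the natural gradient can grow exponentially with circuit depth. Its companion theorem states that the noiseless energy is geodesically smooth. We derive both results from one elementary bound on derivatives of the density matrix. The spike, the metric decay and the plateau under heavy regularization follow at finite depth, with explicit constants and no entropy inequality. Geodesic smoothness follows with no estimate of Christoffel symbols, and its constant improves from order $P^3/\epsilon^2$ to the optimal order $P/\epsilon$, for $P$ parameters and regularization $\epsilon$. One further clause of the spike theorem, that the unregularized connection stays bounded, is false as stated. We give a two-qubit counterexample, and prove a sharp inequality that yields the clause under the hypothesis its original proof uses tacitly.

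## 1 INTRODUCTION

Quantum Natural Gradient (QNG) preconditions the gradient of a variational energy by the inverse of a metric on states (Stokes et al., 2020; Koczor & Benjamin, 2022). Noise shrinks both ingredients. The gradient decays exponentially with depth (Wang et al., 2021), and so does the quantum Fisher information (García-Martín et al., 2023). Anonymous (2026), which we call the source paper, compares the two rates. Its Theorem 2 concludes that the weakly regularized natural gradient blows up, and its Theorem 1 bounds the Riemannian Hessian in the absence of noise.

The proofs given there are the only ones we know. The noise theorem uses three imported lemmas based on Rényi-divergence contraction, and a fourth for second derivatives. The smoothness theorem passes through five entrywise lemmas, for the gradient, the metric derivatives, the Christoffel symbols and the two Hessians. It then dominates the result by a rank-one matrix.

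Our route combines two known ideas. One is that Pauli noise contracts traceless matrices in the Frobenius norm, which Singkanipa & Lidar (2024) used to simplify the derivation of noise-induced barren plateaus. The other is that a Tikhonov-regularized metric is induced by the graph of the parametrization. This is the "model graph" of Transtrum et al. (2011), and it also appears in Feischl et al. (2024). The energy is a linear function on the space containing this graph, so the classical extrinsic formula for the Hessian (Absil et al., 2013) has a single term. Bounding circuit derivatives by commutators is standard (e.g., Kverne et al., 2026), and the source paper does so too.

**Contributions.**

First, we prove geodesic smoothness in a few lines, with a smaller constant that is optimal within a factor of 9 (Theorem 1). The key step bounds the natural gradient in state space, where its size does not blow up as $\epsilon\to0$.

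Second, we obtain the metric decay and the spike–plateau bifurcation from the same lemma, together with a sharp bound on the connection (Theorem 2).

Third, we show that noise can make the connection grow exponentially, so the unconditional $\mathcal O(1)$ claim of the source paper cannot be proved (Proposition 1).

## 2 GEOMETRIC SETUP

### 2.1 States and the Pullback Metric

We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $|\cdot|$ for the Euclidean norm. There are $n$ qubits, and $d=2^n$.

**Definition 1 (Circuit).** *For $\theta\in\mathbb R^P$, a density matrix $\rho_0$ and a Hermitian observable $O$, let*

$$\rho(\theta)=\mathcal N\circ\mathcal U_L\circ\cdots\circ\mathcal N\circ\mathcal U_1(\rho_0),\qquad \mathcal L(\theta)=\operatorname{Tr}[O\rho(\theta)].$$

*Each layer $\mathcal U_l$ is conjugation by a product of fixed unitaries and gates $e^{-i\theta_jH_j}$, where $H_j$ is Hermitian and each $\theta_j$ occurs once in the circuit. The noise $\mathcal N$ is a tensor product of one-qubit channels that fix $I$ and multiply each of $X,Y,Z$ by a factor of modulus at most $\kappa\le1$. The circuit is* noiseless *if $\mathcal N$ is the identity, $\kappa=1$ and $\rho_0$ is pure. Put*

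$$h_j=\|H_j\|_{\rm op},\qquad S=\sum_{j=1}^Ph_j^2 .$$

We assume $S>0$, since otherwise $\rho$ is constant. For $u,v\in\mathbb R^P$, write $\rho_u$ and $\rho_{uv}$ for the directional derivatives at $\theta$. The metric and its regularization are

$$g(u,v)=\tfrac12\operatorname{Tr}(\rho_u\rho_v),\qquad G=g+\epsilon I,\qquad \|u\|_G^2=G(u,u).$$

Up to normalization, $g$ is the Hilbert–Schmidt metric that the source paper uses for noisy states (its Appendix G.5).

For a pure state $\rho=|\psi\rangle\langle\psi|$ we have $\rho_u=|\xi\rangle\langle\psi|+|\psi\rangle\langle\xi|$, where $\xi=(I-\rho)\partial_u\psi$. This matrix has eigenvalues $\pm|\xi|$ and otherwise zero. Hence $g(u,u)=|\xi|^2$ is exactly the Fubini–Study metric, and

$$g(u,u)=\|\rho_u\|_{\rm op}^2,\qquad \|\rho_u\|_1=2\|\rho_u\|_{\rm op}\qquad\text{(noiseless case).}\tag{1}$$

### 2.2 Gradient, Connection, and Derivative Bounds

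Suppose $G$ is positive definite at $\theta$. The natural gradient $w=G^{-1}\nabla\mathcal L$ and the Christoffel map $\Gamma(u,v)^k=\sum_{i,j}\Gamma^k_{ij}u_iv_j$ of $G$ satisfy, for all $z\in\mathbb R^P$,

$$G(w,z)=\operatorname{Tr}(O\rho_z),\qquad G(\Gamma(u,v),z)=\tfrac12\operatorname{Tr}(\rho_{uv}\rho_z).\tag{2}$$

The first identity is the definition of $w$. The second is the product rule applied to the defining expression $\frac12[\partial_uG(v,z)+\partial_vG(u,z)-\partial_zG(u,v)]$ (cf. Transtrum et al., 2011, Eq. (8)).

Both theorems use the following estimate, proved in Appendix A.

**Lemma 1 (Derivative Bounds).** *In the Frobenius norm,*

$$\|\rho_u\|\le2\sqrt S\,\kappa^L|u|,\qquad\|\rho_{uv}\|\le4S\,\kappa^L|u||v|.$$

*For a noiseless circuit, the same bounds hold in the trace norm.*

## 3 GEODESIC SMOOTHNESS

**Theorem 1 (Geodesic Smoothness).** *For a noiseless circuit, $\epsilon>0$ and all $\theta,u,v$,*

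$$|\operatorname{Hess}\mathcal L(u,v)|\le\Lambda\|u\|_G\|v\|_G,\qquad \Lambda=\frac{4S\|O\|_{\rm op}}{\epsilon}\left(1+\frac{S}{S+\epsilon}\right).$$

The proof is in Appendix B. Since $S\le(\sum_jh_j)^2$, for every $\epsilon>0$ we have

$$\Lambda\le\frac{\|O\|_{\rm op}}{\epsilon}\Big[4+\frac{18}{\epsilon}\Big(\sum_jh_j\Big)^2\Big]S=\mathsf L_{\rm R},$$

and $\mathsf L_{\rm R}$ is the constant in Theorem 1 of the source paper. That theorem therefore follows at full strength. Moreover $\Lambda\le8S\|O\|_{\rm op}/\epsilon$, and Appendix E gives circuits whose Hessian norm is at least one ninth of this value.

**Corollary 1 (Convergence Rate).** *In the setting of Theorem 1, let $\eta>0$ satisfy $\eta\Lambda\le1$. The iterates $\theta_{t+1}=\operatorname{Exp}_{\theta_t}(-\eta w_t)$, where $w_t$ is the natural gradient at $\theta_t$, satisfy*

$$\frac1T\sum_{t<T}\|w_t\|_G^2\le\frac{2(\mathcal L(\theta_0)-\inf\mathcal L)}{\eta T}.$$

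## 4 THE NOISE-INDUCED RIEMANNIAN SPIKE

**Setup and Conventions.** Let $0<\kappa<1$. The main text of the source paper takes its rate $\kappa_{\rm err}$ to be the Pauli contraction factor $q$, while its appendix takes $q^{1/(2\ln2)}\ge q$. Both are admissible values of $\kappa$ in Definition 1. Its asymptotic notation concerns $L\to\infty$ and suppresses generator norms and factors polynomial in $n$ and $P$ (its Appendix G.5). We display these factors through $S$.

**Theorem 2 (Noise-Induced Riemannian Spike).** *Fix $\theta$, let $\lambda$ be the least eigenvalue of $g(\theta)$, and let $\epsilon\ge0$ satisfy $\lambda+\epsilon>0$.*

(i) Metric and connection: *For every $k$,*

$$\|g\|_{\rm op}\le2S\kappa^{2L},\qquad\|\Gamma^k\|_{\rm op}\le\frac{2\sqrt2\,S\kappa^L}{\sqrt{\lambda+\epsilon}}.\tag{3}$$

(ii) Gradient bifurcation: *If $|\nabla\mathcal L|\ge c\kappa^L$ and $\epsilon\le\kappa^{2L}$, then*

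$$|w|\ge\frac{c}{2S+1}\,\kappa^{-L}\qquad\text{(spike).}\tag{4}$$

*In all cases,*

$$|w|\le\frac{2\sqrt S\,\|O\|_F\,\kappa^L}{\lambda+\epsilon},\tag{5}$$

*which is $\mathcal O(\kappa^L/\epsilon)$ when $\epsilon>0$ (plateau).*

The proof is in Appendix C. This gives all of part (ii) of the source paper's Theorem 2, and the metric decay in its part (i). The bounds (3) and (4) do not depend on $n$. In (5), $\|O\|_F$ is a constant as $L\to\infty$ on $n$ qubits, and Appendix E covers the case where $n$ grows as well.

The remaining clause of the source theorem, its Eq. (8), asserts that $\|\Gamma^k\|_{\rm op}=\mathcal O(1)$ for $\epsilon=0$. Its proof uses $\|G^{-1}\|_{\rm op}=\mathcal O(\kappa^{-2L})$, stated just after its Eq. (37). That requires a lower bound on the eigenvalues of $g$, but only upper bounds are established there. If one assumes the missing bound $\lambda\ge\mu\kappa^{2L}$ with $\mu>0$, then (3) gives the clause at once:

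$$\|\Gamma^k\|_{\rm op}\le S\sqrt{8/\mu}.$$

Under the same assumption, (5) gives an upper bound $\mathcal O(\kappa^{-L})$ matching (4). Without it, the clause fails.

**Proposition 1 (Exponential Growth of the Connection).** *For every $L\ge2$ there is a two-qubit circuit of depth $L$, with parameters $(x,y)$ and $S=3/4$, whose unregularized metric under local depolarizing noise with factor $\kappa$ satisfies*

$$g(0,0)=\tfrac14\operatorname{diag}(\kappa^{4L},\kappa^{2L+2}),\qquad\Gamma^x_{yy}(0,0)=\kappa^{1-L}.$$

*The same value of $\Gamma^x_{yy}$ occurs, with a nonsingular metric, in a circuit with $n=P=L$ and one parameter in every layer.*

The construction is in Appendix D. Without noise, the two-qubit circuit has $g(0,0)=I/4$, so the growth is caused by noise and not by a singular chart. The mechanism is that Pauli strings of weights one and two decay at different rates. For this circuit (3) gives $3\sqrt2\,\kappa^{-L}$, so its exponential rate is attained.

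## 5 LIMITATIONS AND CONCLUSION

Lemma 1 and the identities (1) and (2) suffice for both the spike and geodesic smoothness. The only assertion of those two theorems that we do not recover unconditionally is boundedness of the noisy connection, which Proposition 1 refutes. As in the source paper, the spike assumes a Euclidean gradient of order at least $\kappa^L$, and we do not claim that typical circuits satisfy this. We do not address the source paper's block-coordinate optimizer or its experiments.

# APPENDIX

Appendices A–C contain the complete proofs of both theorems and do not depend on Appendices D and E.

## A DERIVATIVE BOUNDS

*Proof of Lemma 1.* Differentiating in $\theta_j$ inserts the map $A\mapsto-i[H_j,A]$ at gate $j$. This map has norm at most $2h_j$, and unitary conjugations are isometries, in both the Frobenius and the trace norm. In the noiseless case the input has norm 1, so in both norms

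$$\|\partial_j\rho\|\le2h_j\kappa^L,\qquad\|\partial_i\partial_j\rho\|\le4h_ih_j\kappa^L\tag{6}$$

with $\kappa=1$.

With noise, the circuit fixes $I/d$ for every $\theta$. We may therefore replace the input by $\rho_0-I/d$, which is traceless and has Frobenius norm at most 1. All the maps involved preserve tracelessness. The Pauli strings are orthogonal, and $\mathcal N$ multiplies each non-identity string by a factor of modulus at most $\kappa$. So each of the $L$ noise layers contracts by $\kappa$, and (6) holds in the Frobenius norm.

The lemma follows from (6) and $\sum_j|u_j|h_j\le\sqrt S\,|u|$. ∎

## B RIEMANNIAN HESSIAN BOUND

*Proof of Theorem 1.* By the definition of the Hessian and (2),

$$\operatorname{Hess}\mathcal L(u,v)=\operatorname{Tr}(O\rho_{uv})-G(w,\Gamma(u,v))=\operatorname{Tr}\big[(O-\tfrac12\rho_w)\rho_{uv}\big].$$

Put $s=\|\rho_w\|_{\rm op}$. By (1) and Lemma 1, $s\le\sqrt S\,|w|$. Hence, by (1) and (2),

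$$\Big(1+\frac\epsilon S\Big)s^2\le s^2+\epsilon|w|^2=G(w,w)=\operatorname{Tr}(O\rho_w)\le2s\|O\|_{\rm op}.$$

Thus $s/2\le\|O\|_{\rm op}\,S/(S+\epsilon)$. Hölder's inequality and Lemma 1 now give

$$|\operatorname{Hess}\mathcal L(u,v)|\le\|O\|_{\rm op}\Big(1+\frac S{S+\epsilon}\Big)\,4S|u||v|.$$

Finally, $\epsilon|u||v|\le\|u\|_G\|v\|_G$. ∎

*Proof of Corollary 1.* Since $G\succeq\epsilon I$, the manifold $(\mathbb R^P,G)$ is complete and every step is defined. Along the geodesic with initial velocity $-w_t$, the energy has initial slope $-\|w_t\|_G^2$ and second derivative at most $\Lambda\|w_t\|_G^2$. Step $t$ therefore lowers it by at least $\eta\|w_t\|_G^2/2$. Sum over $t$. ∎

## C NOISE ANALYSIS

*Proof of Theorem 2.* **Statement (i).** Lemma 1 gives $g(u,u)=\frac12\|\rho_u\|_F^2\le2S\kappa^{2L}|u|^2$.

For Euclidean unit vectors $u,v$, put $z=\Gamma(u,v)$. By (2), Cauchy–Schwarz and Lemma 1,

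$$\|z\|_G^2=\tfrac12\operatorname{Tr}(\rho_{uv}\rho_z)\le\tfrac12\cdot4S\kappa^L\cdot\sqrt2\,\|z\|_G.$$

Since $|u^\top\Gamma^kv|=|z_k|\le\|z\|_G/\sqrt{\lambda+\epsilon}$, this proves (3).

**Statement (ii).** As in the source paper, we compare $w$ with $\nabla\mathcal L$ through the spectrum of $G$. By (i), this lies in $[\lambda+\epsilon,\,2S\kappa^{2L}+\epsilon]$, so

$$\frac{|\nabla\mathcal L|}{2S\kappa^{2L}+\epsilon}\le|w|\le\frac{|\nabla\mathcal L|}{\lambda+\epsilon}.$$

The left inequality gives (4). The right one gives (5), because Lemma 1 yields

$$|\nabla\mathcal L|=\max_{|u|=1}\operatorname{Tr}(O\rho_u)\le2\sqrt S\,\|O\|_F\,\kappa^L.\qquad∎$$

## D A CIRCUIT WITH AN UNBOUNDED CONNECTION

*Proof of Proposition 1.* The two-qubit operators

$$\bar X=\tfrac12(XX-YY),\qquad\bar Y=\tfrac12(XY+YX),\qquad\bar Z=\tfrac12(ZI+IZ)$$

act as the Pauli matrices on $\operatorname{span}\{|00\rangle,|11\rangle\}$ and vanish on its orthogonal complement. Start from $|00\rangle\langle00|=\frac14(II+ZZ)+\frac12\bar Z$. Apply $e^{-ix\bar Y/2}$ in layer 1, the identity in layers $2,\dots,L-1$, and $e^{-iy(\bar X+\bar Z)/2}$ in layer $L$. Then $S=\frac14+\frac12$.

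Both gates commute with $ZZ$. At each stage the state is therefore

$$C+\tfrac12\,r\cdot(\bar X,\bar Y,\bar Z),$$

where $r\in\mathbb R^3$ and $C$ is a combination of $II$ and $ZZ$ that does not depend on $(x,y)$. Noise acts on $r$ by $D=\operatorname{diag}(\kappa^2,\kappa^2,\kappa)$. With $Ar=(1,0,1)\times r$, the output has

$$r(x,y)=D\,e^{yA}D^{L-1}(\sin x,0,\cos x)^\top,\qquad g(u,v)=\tfrac14\,r_u\cdot r_v .$$

At the origin,

$$r_x=(\kappa^{2L},0,0),\qquad r_y=(0,-\kappa^{L+1},0),\qquad r_{yy}=(\kappa^{L+1},0,-\kappa^L).$$

This gives the stated diagonal metric, and (2) gives

$$\Gamma^x_{yy}=\frac{r_{yy}\cdot r_x}{|r_x|^2}=\kappa^{1-L}.$$

An extra noise layer before the first gate, as in the source paper's Appendix G.2, multiplies $r$ by $\kappa$ and leaves $\Gamma$ unchanged.

To put a parameter in every layer, add one qubit in state $|0\rangle$ for each middle layer $l$, and rotate it in that layer by $e^{-i\phi_lX/2}$. The output is the state above tensored with one-qubit states $\sigma_l(\phi_l)$. Each $\sigma_l$ has nonzero derivative and constant purity, so $\operatorname{Tr}(\sigma_l\sigma_l')=0$. The metric is therefore block diagonal, its new diagonal entries are positive, and its $(x,y)$ block is multiplied by a positive constant. Hence $\Gamma^x_{yy}$ is unchanged. ∎

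## E SHARPNESS AND DEPENDENCE ON THE NUMBER OF QUBITS

**Sharpness of Theorem 1.** Take $\psi=e^{-icX}e^{-ibZ}e^{-iaX}|0\rangle$ and $O=X$, so that $\mathcal L=\sin2a\,\sin2b$. Split each gate into $m$ gates with the same generator and separate parameters, so that $S=3m$. Let $v$ have entry $1$ on the parameters of the $a$ and $b$ gates, and $-1$ on those of the $c$ gate.

At the origin $\rho_v=0$, so $\|v\|_G^2=3m\epsilon$. The origin is a critical point, so $\operatorname{Hess}\mathcal L(v,v)$ is the second derivative of $\sin^2(2mt)$ at $t=0$, namely $8m^2$. The ratio is $8S/(9\epsilon)$, for every $m$ and $\epsilon$.

**Growing $n$.** For depolarizing noise, $\|O\|_F$ in (5) can be replaced by $\sqrt{2n\ln2}\,\|O\|_{\rm op}$. This refinement uses two published results.

1. If $\mathcal N$ is a tensor power of the qubit depolarizing channel with factor $q\in(0,1]$, then the relative entropy satisfies $D(\mathcal N(\sigma)\|I/d)\le q^2D(\sigma\|I/d)$ for every state $\sigma$ (Kastoryano & Temme, 2013; see Müller-Hermes et al., 2015, Eq. (3), Theorem 2.2 and Corollary 3.4).
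2. A finite exponential sum $f$ with real frequencies in $[-\omega,\omega]$ satisfies Bernstein's inequality $\sup_{\mathbb R}|f'|\le\omega\sup_{\mathbb R}|f|$ (Boas, 1954, Chapter 11).

Since $D(\rho_0\|I/d)\le n\ln2$ and $q\le\kappa$, the first result and Pinsker's inequality give $\|\rho(\theta)-I/d\|_1\le\sqrt{2n\ln2}\,\kappa^L$ for all $\theta$. This is Eq. (7) in the setup of the source paper.

As a function of $\theta_j$, the quantity $\mathcal L-\operatorname{Tr}(O)/d$ is an exponential sum whose frequencies are differences of eigenvalues of $H_j$. The second result, with $\omega=2h_j$, gives

$$|\partial_j\mathcal L|\le2h_j\sqrt{2n\ln2}\,\|O\|_{\rm op}\,\kappa^L.$$

Summing squares and using $|w|\le|\nabla\mathcal L|/(\lambda+\epsilon)$ proves the refinement.
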